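# Fréchet regression for random sets never leaves the identification region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the $L^2$-metric on support functions, the Fréchet mean of a random convex set is its Aumann expectation. Regression introduces negative weights, and the two notions then separate. This paper shows that, in every dimension, the signed Fréchet mean is still a subset of the signed Aumann expectation. Hence every point predicted by global Fréchet regression is the least squares prediction for some selection of the outcome. The property also singles out the metric. In dimension three or more, a weighted $L^2$-metric on support functions has it only if it is the usual one up to a linear change of coordinates.

## 1. Introduction

Following Beresteanu and Molinari (2008), a standard way to run a regression with a set-valued outcome $F$ is to collect the best linear predictors of all its selections. At a covariate value $x$, this gives the identification region $\mathbb E[w(x,X)F]$, where $w(x,X)$ is the least squares weight and the expectation is in the sense of Aumann. A point outside this region is not the best linear prediction of any outcome compatible with the data.

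Metric statistics offers another predictor. The global Fréchet regression (GFR) of Petersen and Müller (2019) minimizes a weighted mean of squared distances. Kurisu, Okamoto and Otsu (2025), hereafter KOO, applied it to random sets with the $L^2$-metric $d_{kc}$ on support functions. They showed that the two predictors agree for nonnegative weights. With negative weights, the weighted mean of support functions can be nonconvex, and the GFR projects it back onto the support functions. KOO proved inclusion in the identification region when no projection is needed. Their Figure 3.1(c) depicts a projection that destroys the inclusion.

This raises the question of whether the projection can really create predictions that no selection supports, and how the answer depends on the metric. For intervals the question is elementary, because crossed endpoints are replaced by their midpoint. In higher dimensions the projection has no closed form, and its $L^2$ contraction property gives no pointwise comparison. The projection appears as a least squares difference of sets in Diamond and Körner (1997), and other set differences are reviewed by Nurminski and Uryasev (2018). Nguyen and Uribe (2026) give existence conditions and eigenvalue bounds for signed Fréchet means of covariance matrices. We know of no earlier result that places the projected set inside the identification region for $d\ge2$.

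We give two results. First, the inclusion always holds for the projection onto the cone of support functions. In fact, the Fréchet mean lies in a smaller set, generated by the selections that maximize a fixed linear function over $F$. Geometrically, the least squares difference of two convex bodies lies between their Minkowski–Pontryagin and Demyanov differences. The main step is to prove that isotonic regression along the meridians of the sphere preserves convexity.

Second, we find all weightings of directions for which the inclusion holds. They are the even measures when $d=2$, and the linear transforms of the uniform measure when $d\ge3$. Every weighting makes the Aumann expectation a Fréchet mean, so it takes negative weights to distinguish $d_{kc}$ from the others.

Section 2 states these results and Section 3 gives applications. The proofs are in the appendices.

## 2. Main result

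Section 2.1 defines the two signed means, and Section 2.2 gives the key lemma. Section 2.3 presents the inclusion, and Section 2.4 characterizes the metrics for which it holds.

### 2.1. Setup and signed means

Let $K_{kc}(\mathbb R^d)$ be the class of nonempty compact convex subsets of $\mathbb R^d$, with Minkowski addition $\oplus$. For such a set, write $\|A\|=\max_{a\in A}\|a\|$ and $s(p,A)=\max_{a\in A}\langle p,a\rangle$. Functions on the unit sphere $\mathbb S^{d-1}$ are identified with their positively homogeneous extensions of degree one. With $\|\cdot\|_2$ the norm of $L^2(\mathbb S^{d-1})$, define
$$d_{kc}(A,B)=\|s(\cdot,A)-s(\cdot,B)\|_2 .$$
We work on a complete nonatomic probability space.

**Assumption 2.1.** $F$ is a random element of $K_{kc}(\mathbb R^d)$, and $w$ is a real random variable with $\mathbb E[w]=1$ and $\mathbb E[|w|(1+\|F\|^2)]<\infty$.

The signed Aumann expectation is
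$$\mathbb E[wF]=\{\mathbb E[wf]: f\text{ is a measurable selection of }F\}.$$
It is compact and convex, with support function $\mathbb E[s(\cdot,wF)]$ (Molchanov, 2005, Chapter 2). The signed Fréchet mean is
$$m_w=\operatorname*{argmin}_{\nu\in K_{kc}(\mathbb R^d)}\mathbb E[w\,d_{kc}^2(\nu,F)].$$
Up to an additive constant, this criterion is $\|s(\cdot,\nu)-g\|_2^2$, where
$$g(p)=\mathbb E[w\,s(p,F)]. \tag{1}$$
Support functions form a closed convex cone (Lemma B.1). Thus $m_w$ exists uniquely, and its support function is the projection of $g$ onto this cone.

Let $w^\pm$ be the positive and negative parts of $w$, and put $A_\pm=\mathbb E[w^\pm F]$. Then
$$g=s(\cdot,A_+)-s(\cdot,A_-),\qquad \mathbb E[wF]=A_+\oplus(-A_-).$$
Every difference $s(\cdot,A)-s(\cdot,B)$ occurs as $g$. It suffices to take
$$(w,F)=(4,\tfrac12A)\ \text{ or }\ (-2,B),\quad\text{each with probability }\tfrac12. \tag{2}$$

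### 2.2. Isotonic regression of support functions

For a unit vector $e$, let $H_e=\{y:\langle e,y\rangle\le0\}$. Say that a function $h$ is *nonincreasing along $e$* if $t\mapsto h(p+te)$ is nonincreasing for every $p$. A set $K$ lies in $H_e$ exactly when $s(\cdot,K)$ has this property.

**Lemma 2.1.** *For every $K\in K_{kc}(\mathbb R^d)$ and unit vector $e$, there is $K^*\in K_{kc}(\mathbb R^d)$ with $K^*\subset H_e$ such that*
$$\|s(\cdot,K^*)-h\|_2\le\|s(\cdot,K)-h\|_2$$
*for every continuous, positively homogeneous $h$ that is nonincreasing along $e$.*

We construct $s(\cdot,K^*)$ by isotonic regression of $s(\cdot,K)$ on each line parallel to $e$. The difficulty is to show that these separate fits form a convex function. Spherical measure induces on each line a scaled Student density with $d+1$ degrees of freedom. The proof rests on the convexity of the mean residual life of this distribution.

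### 2.3. Inclusion of the Fréchet mean in the Aumann expectation

Call $p\ne0$ *regular* if $\langle p,\cdot\rangle$ almost surely has a unique maximizer $f_p$ over $F$. Equivalently, $s(\cdot,F)$ is almost surely differentiable at $p$, with gradient $f_p$. Convex functions are differentiable almost everywhere, so almost every $p$ is regular by Fubini's theorem. At a regular $p$, dominated convergence gives $\nabla g(p)=\mathbb E[wf_p]$. Define
$$I_w=\{y:\langle p,y\rangle\le g(p)\text{ for all }p\},\qquad D_w=\overline{\operatorname{co}}\{\mathbb E[wf_p]:p\text{ is regular}\}.$$
The set $I_w=\{y:y+A_-\subset A_+\}$ is the Minkowski–Pontryagin difference of $A_+$ and $A_-$, and may be empty. The set $D_w$ is their Demyanov difference (see Demyanov and Rubinov, 1995).

**Proposition 2.1.** *Under Assumption 2.1, the following hold for every $d\ge1$.*

*(i) $I_w\subset m_w\subset D_w\subset\mathbb E[wF]$.*

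*(ii) If $g$ is convex, then $I_w=m_w=D_w$. Otherwise, the first two inclusions in (i) are both strict.*

*(iii) $m_w=\mathbb E[wF]$ if and only if $F$ is almost surely a singleton on $\{w<0\}$.*

The substantial assertion is $m_w\subset D_w$. It is a maximum principle: the projection does not enlarge the closed convex hull of the gradients of $g$. In particular, the configuration in Figure 3.1(c) of KOO cannot occur. We also obtain the dimension-free bound $\|m_w\|\le\mathbb E[|w|\|F\|]$.

**Remark 2.1.** The Steiner point $\sigma(B)$ is the vector for which $s(\cdot,B)-\langle\cdot,\sigma(B)\rangle$ is orthogonal to linear functions. It is classical that $\sigma(B)\in B$, so this difference is nonnegative. Its inner product with any $s(\cdot,L)$ is then nonnegative, as one sees by translating $L$ to contain the origin. Hence $A_+=\{y\}$ implies $m_w=\{y-\sigma(A_-)\}$. In this special case, the inclusion $m_w\subset\mathbb E[wF]$ reduces to the classical fact.

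**Remark 2.2.** KOO minimize over subsets of a ball of radius $R$ about the origin. By Proposition 2.1, their minimizer equals $m_w$ whenever $R\ge\mathbb E[|w|\|F\|]$. A binding restriction can destroy the inclusion. Let $d\ge2$, and in (2) take $A=[-2Re_1,2Re_1]$ and $B=\{0\}$, so that $g(p)=2R|p_1|$. The best feasible subset of the first axis has support function $R|p_1|$. Moving it toward the ball lowers the criterion, since $\int|p_1|(1-|p_1|)\,dp>0$. The restricted minimizer therefore leaves the axis, which contains $\mathbb E[wF]$. Here $g$ is convex, so the inclusion in Proposition 3.1 of KOO also requires the restriction to be slack.

### 2.4. Characterization of the metric

Let $\lambda$ be a finite Borel measure on $\mathbb S^{d-1}$ that is not concentrated on a closed hemisphere. Define the pseudometric
$$d_\lambda(A,B)=\|s(\cdot,A)-s(\cdot,B)\|_{L^2(\lambda)}.$$
This covers nonuniform densities as well as finite grids of directions. Call any minimizer of $\mathbb E[w\,d_\lambda^2(\nu,F)]$ a *$\lambda$-mean*. When $w\ge0$, the set $\mathbb E[wF]$ is a $\lambda$-mean for every $\lambda$.

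**Proposition 2.2.** *Let $d\ge2$. The following are equivalent, where $(w,F)$ ranges over all pairs satisfying Assumption 2.1.*

*(a) There is always a $\lambda$-mean contained in $D_w$.*

*(b) There is always a $\lambda$-mean contained in $\mathbb E[wF]$.*

*(c) Whenever $F$ lies almost surely in a fixed hyperplane through the origin, so does some $\lambda$-mean.*

*(d) If $d=2$, $\lambda$ is even, that is, invariant under $p\mapsto-p$. If $d\ge3$, there is an invertible matrix $T$ such that $d_\lambda(A,B)=d_{kc}(TA,TB)$ for all $A,B$.*

Thus, for $d\ge3$, every other weighting violates even a linear identity shared by all outcomes, for some distribution of the data. Geometric medians of points show a similar division between the plane and higher dimensions; see Moran, Shlimovich and Yehudayoff (2025).

**Remark 2.3.** The mid–spread metrics of Trutschnig et al. (2009) form another common family. They give weights $1$ and $\theta>0$ to the squared norms of the odd and even parts of $s(\cdot,A)-s(\cdot,B)$, so that $\theta=1$ is $d_{kc}$. For $d\ge2$, the inclusion in $D_w$ fails for every $\theta\ne1$ (Appendix A.4). We do not settle the weaker inclusion in $\mathbb E[wF]$ for this family.

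## 3. Regression with random sets

### 3.1. Global Fréchet regression

Let $X$ be a vector of covariates with mean $\mu$ and invertible variance $\Sigma$. Put
$$w(x,X)=1+(x-\mu)'\Sigma^{-1}(X-\mu),$$
and suppose that Assumption 2.1 holds for this weight. The GFR function $m_\oplus(x)$ is the corresponding signed Fréchet mean, and $\mathbb E[w(x,X)f]$ is the best linear prediction of $f$ at $x$. Proposition 2.1 gives
$$m_\oplus(x)\subset\mathbb E[w(x,X)F],$$
however far $x$ is from $\mu$ and whether or not a linear model holds.

There is an exact finite sample version. Given data $\{F_i,X_i\}_{i=1}^n$ with invertible sample variance, let $\hat m_\oplus(x)$ be the GFR function of the empirical distribution.

**Corollary 3.1.** *Every $y\in\hat m_\oplus(x)$ is the ordinary least squares prediction at $x$ from some data $\{y_i,X_i\}_{i=1}^n$ with $y_i\in F_i$. One can take $y_i=\sum_{j=0}^d\alpha_jy_{ij}$, where $y_{ij}$ maximizes $\langle p_j,\cdot\rangle$ over $F_i$, and the probabilities $\alpha_j$ and unit vectors $p_j$ do not depend on $i$.*

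Each predicted point is therefore generated by a mixture of at most $d+1$ types with linear utilities, in proportions that do not vary with the covariates.

#### 3.1.1. Illustration

Let the outcome be a set of probability vectors in $\mathbb R^3$, and let $X$ be uniform on $\{0,1\}$. Suppose that $F$ is the whole simplex $S$ when $X=0$, and is the point $y_0=(\frac13,\frac13,\frac13)$ when $X=1$. At $x=2$, the respective weights are $-2$ and $4$, so that
$$g(p)=2\langle p,y_0\rangle-s(p,S),\qquad \mathbb E[w(2,X)F]=2y_0-S.$$
Remark 2.1 gives $m_\oplus(2)=\{y_0\}$.

Now use only the six directions $\pm e_j$, which amounts to three separate interval regressions. Each gives the lower endpoint $\frac23$ and the upper endpoint $-\frac13$, which are projected to $\frac16$. The prediction is $(\frac16,\frac16,\frac16)$. Its coordinates sum to one half, whereas those of every point in the identification region sum to one.

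By Proposition 2.2, such examples exist for every finite grid when $d\ge3$. Computations on a grid, as in Gardner and Kiderlen (2009), thus do not inherit the inclusion exactly.

### 3.2. Errors-in-variables

When $X$ is mismeasured and a second measurement $Z$ is available, KOO construct an identified weight $\tilde w(x,Z)$ with $\mathbb E[\tilde w(x,Z)\mid X,F]=w(x,X)$. They show that the Beresteanu–Molinari coefficient set need not be identified, and obtain the outer bound $\mathbb E[\tilde w(x,Z)F]$ for the prediction.

The sets $m_w$ and $D_w$ depend on $w$ only through $\mathbb E[w\mid F]$, so they are the same for both weights. Proposition 2.1 yields
$$m_\oplus(x)\subset D_{\tilde w(x,Z)}\subset\mathbb E[w(x,X)F]\subset\mathbb E[\tilde w(x,Z)F].$$
The corrected GFR is therefore a nonempty, identified inner bound. It is valid for every distribution of the latent covariates that is compatible with the model.

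### 3.3. Other applications

Proposition 2.1 does not depend on how the weights arise. It applies to local linear Fréchet regression and to synthetic controls with negative donor weights. It also applies to difference-in-differences: the Fréchet mean of $A,B,C$ with weights $1,1,-1$ lies in $A\oplus B\oplus(-C)$.

The method also gives a result on misspecified convex regression with a scalar outcome.

**Proposition 3.1.** *Let $X\sim N(0,I_k)$ and $C\in K_{kc}(\mathbb R^k)$. Let $h:\mathbb R^k\to\mathbb R$ be Lipschitz with $\nabla h\in C$ almost everywhere. Then the convex function $u$ that minimizes $\mathbb E[\{u(X)-h(X)\}^2]$ satisfies $\nabla u\in C$ almost everywhere.*

Under a Gaussian design, the best convex approximation of a Lipschitz function thus inherits its Lipschitz bound in every norm and all its directions of monotonicity.

## Appendix A. Proofs

We use the notation and lemmas of Appendix B. The proofs of Propositions 2.1, 2.2 and 3.1 rely on a classical exchange argument (Brézis, 1973, Chapter IV). For two closed convex sets in a Hilbert space, if the projection onto one preserves the other, then the same holds with the roles reversed. We give the short argument each time it is needed.

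### A.1. Proof of Lemma 2.1

If $d=1$, we may assume $e=1$, so that $h(1)\le0\le h(-1)$. The image of $K$ under $y\mapsto\min\{y,0\}$ has the required property.

Now let $d\ge2$. For later use, when $d=2$ we prove the lemma for every measure $\omega(p)\,dp$ with $\omega$ continuous, positive and even. When $d\ge3$, set $\omega=1$.

**(Step 1) Reduction to smooth sets.** Suppose that the lemma holds for sets $K_n\to K$ in the Hausdorff metric. The choice $h=0$ and Lemma B.1 show that the $K_n^*$ are uniformly bounded. By Blaschke's selection theorem, a subsequence converges, and its limit serves as $K^*$.

We may therefore assume that $u=s(\cdot,K)$ is smooth away from the origin, with $\nabla^2u(p)$ positive definite on $p^\perp$ (Schneider, 2014, Section 3.4). After a small translation, we may also assume that $u(e)$ and $u(-e)$ are nonzero.

For $v\in e^\perp\setminus\{0\}$, put $\psi_v(t)=u(v+te)$. Then $\psi_v''>0$, and $\psi_v'$ increases from $-u(-e)$ to $u(e)$. If $u(e)<0$, take $K^*=K$. Otherwise, in the terminology of Appendix B, one of two cases holds:

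- If $u(-e)>0$, every $\psi_v$ is of type I, and $K$ contains a point $y_0\in e^\perp$.
- If $u(-e)<0$, every $\psi_v$ is of type II.

**(Step 2) Construction.** Write $p=e\cos\vartheta+v\sin\vartheta$ with $v\in\mathbb S^{d-1}\cap e^\perp$, and substitute $t=\cot\vartheta$. For positively homogeneous $f$, this gives
$$\int_{\mathbb S^{d-1}}f^2\omega\,dp=\int_{\mathbb S^{d-1}\cap e^\perp}\int_{\mathbb R}f(v+te)^2\varphi_v(t)\,dt\,dv, \tag{3}$$
where
$$\varphi_v(t)=\omega\Big(\frac{v+te}{\sqrt{1+t^2}}\Big)(1+t^2)^{-(d+2)/2}.$$

For unit $v$, let $c(v)$ be the level of $\psi_v$ under the weight $\varphi_v$. Extend $c$ to $e^\perp$ by positive homogeneity. With $\bar p=p-\langle p,e\rangle e$ and $u^\downarrow(p)=\inf_{r\ge0}u(p-re)$, define
$$u^*(p)=\begin{cases}\max\{u^\downarrow(p),c(\bar p)\}&\text{for type I},\\ c(\bar p)&\text{for type II}.\end{cases} \tag{4}$$
Then $u^*(v+te)=\psi_v^*(t)$ for unit $v$. By Lemma B.2 and (3), $u^*$ is at least as close as $u$ to every $h$ in the statement.

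For type I, $u^\downarrow$ is finite because $u^\downarrow\ge\langle\cdot,y_0\rangle$. It is positively homogeneous, and it is convex as a partial infimum of a jointly convex function. Also $u^\downarrow(e)\le u(0)=0$. Hence $u^*(e)=0$ for both types. If $c$ is convex, then $u^*$ is the support function of a set $K^*\subset H_e$, and the lemma follows.

**(Step 3) Convexity of $c$ for $d=2$.** Here $e^\perp$ is a line, and we need only $c(v)+c(-v)\ge0$. For type I, the level is a value of $\psi_v$, so $c(\pm v)\ge\langle\pm v,y_0\rangle$. For type II, evenness gives $\varphi_{-v}(t)=\varphi_v(-t)$, so that
$$c(v)+c(-v)=\frac{\int\{u(v+te)+u(-v-te)\}\varphi_v(t)\,dt}{\int\varphi_v(t)\,dt}\ge0.$$

**(Step 4) Convexity of $c$ for $d\ge3$.** Now $\varphi_v=\varphi$ is the weight in Lemma B.4. For every $v\in e^\perp\setminus\{0\}$, let $\kappa(v)$ and $a(v)$ be the level and threshold of $\psi_v$ under this fixed weight. The functions $\kappa$ and $c$ agree on unit vectors, but $\kappa$ need not be homogeneous.

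The first and second derivatives of $u$ are bounded outside any neighborhood of the origin. Lemmas B.3 and B.4(i) thus show that $\kappa$ is convex on every segment in $e^\perp\setminus\{0\}$. In particular, it is continuous there. By (7), its derivative at $v$ in a direction $\xi\in e^\perp$ is $\langle\xi,b(v)\rangle$, where
$$b(v)=\frac1{G_1(a(v))}\int_{a(v)}^\infty\nabla u(v+te)\varphi(t)\,dt.$$
Euler's identity reads $\psi_v(t)=\langle v,\nabla u(v+te)\rangle+t\psi_v'(t)$. Together with (6) and Lemma B.4(ii), it gives
$$\beta(v):=\kappa(v)-\langle v,b(v)\rangle=\frac1{G_1(a(v))}\int_{a(v)}^\infty t\psi_v'(t)\varphi(t)\,dt\ge0.$$

Let $v_0,v$ be unit vectors in $e^\perp$ with $v\neq-v_0$. The segment between them avoids the origin, so
$$c(v)\ge\kappa(v_0)+\langle v-v_0,b(v_0)\rangle=\beta(v_0)+\langle v,b(v_0)\rangle\ge\langle v,\,b(v_0)+\beta(v_0)v_0\rangle.$$
Equality holds throughout at $v=v_0$. Since $\dim e^\perp\ge2$, the inequality extends to $v=-v_0$ by continuity. By homogeneity, $c$ is the supremum over $v_0$ of the linear functions on the right. Hence $c$ is convex. ∎

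For type II, (4) is a weighted spherical projection of the kind studied by Goodey, Kiderlen and Weil (2011). The new case is the nonlinear one, type I.

### A.2. Proof of Proposition 2.1

Write $u=s(\cdot,m_w)$.

#### A.2.1. Proof of (i)

Let $y\in I_w$. The support function $\max\{u,\langle\cdot,y\rangle\}$ differs from $u$ only where $u<\langle\cdot,y\rangle\le g$. It is therefore at least as close to $g$ as $u$ is. By uniqueness it equals $u$, so $y\in m_w$.

Next, fix a unit vector $e$ and let $\tau=s(e,D_w)$. The function $h=g-\tau\langle\cdot,e\rangle$ is Lipschitz, and $\langle e,\nabla h\rangle\le0$ almost everywhere. It is nonincreasing on almost every line parallel to $e$, and hence on all of them by continuity.

The cone of support functions is invariant under the addition of linear functions. Thus $K=m_w-\tau e$ is the unique set whose support function is closest to $h$. Lemma 2.1 forces $K=K^*\subset H_e$, that is, $s(e,m_w)\le s(e,D_w)$. As $e$ is arbitrary, $m_w\subset D_w$.

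Finally, every $\mathbb E[wf_p]$ belongs to the closed convex set $\mathbb E[wF]$.

#### A.2.2. Proof of (ii)

If $g$ is convex, then $g=u$ and $I_w=m_w$. The gradients of $u$ lie in $m_w$, so $D_w=m_w$ as well.

For the converse, we use the optimality conditions for projection onto a cone. The function $u-g$ has a nonnegative inner product with every support function. It is orthogonal to $u$ and to all linear functions.

If $I_w=m_w$, then $u\le g$. Testing against the support function of the unit ball gives $\int(u-g)\,dp\ge0$, so $u=g$.

Suppose that $m_w=D_w$. If this set is a point, $g$ is linear. Otherwise, let $y$ be the midpoint of two distinct points of $m_w$, so that $u-\langle\cdot,y\rangle>0$ almost everywhere. At regular $p$, we have $g(p)=\langle p,\nabla g(p)\rangle\le u(p)$. The nonnegative function $u-g$ is orthogonal to $u-\langle\cdot,y\rangle$, and again $u=g$.

#### A.2.3. Proof of (iii)

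We have
$$s(p,\mathbb E[wF])-g(p)=\mathbb E[w^-\{s(p,F)+s(-p,F)\}].$$
This vanishes for all $p$ exactly when $F$ is almost surely a singleton on $\{w<0\}$, and then $m_w=\mathbb E[wF]$. Conversely, if $m_w=\mathbb E[wF]$, then (i) and (ii) give $g=u$, so the expression vanishes. ∎

### A.3. Proof of Proposition 2.2

The implications (a)⇒(b)⇒(c) are immediate.

#### A.3.1. Proof that (d) implies (a)

For $d\ge3$, apply Proposition 2.1 to $TF$. A direction $p$ is regular for $TF$ exactly when $T'p$ is regular for $F$, and the maximizer is then $Tf_{T'p}$. The Demyanov set of $(w,TF)$ is thus $TD_w$, which gives (a).

For $d=2$, convolve $\lambda$ with Poisson kernels on the circle. This gives measures $\lambda_n\to\lambda$ weakly, with continuous, positive and even densities. By Appendices A.1 and A.2.1, the $\lambda_n$-mean $K_n$ lies in $D_w$. A subsequence converges in the Hausdorff metric to some $K\subset D_w$. For each $\nu$, pass to the limit in
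$$\int\{s(\cdot,K_n)-g\}^2d\lambda_n\le\int\{s(\cdot,\nu)-g\}^2d\lambda_n.$$
This shows that $K$ is a $\lambda$-mean.

#### A.3.2. Proof that (c) implies (d)

**(Step 1) Normalization.** Let $L=(\int pp'\,d\lambda)^{-1/2}$, and let $\tilde\lambda$ be the image of $\|Lp\|^2\lambda(dp)$ under $p\mapsto Lp/\|Lp\|$. Then
$$d_{\tilde\lambda}(A,B)=d_\lambda(LA,LB),\qquad \int pp'\,d\tilde\lambda=I.$$
The hemisphere condition and properties (c) and (d) are unaffected by this change. We may thus assume $\int pp'\,d\lambda=I$.

**(Step 2) An orthogonality relation.** Fix a unit vector $e$ and work in $L^2(\lambda)$. Let $\Pi$ be the projection onto the cone of support functions. Let $\mathcal C_e$ be the closed cone of support functions of subsets of $e^\perp$, and let $V$ be the closure of $\mathcal C_e-\mathcal C_e$. By (2), property (c) and the continuity of $\Pi$, we have $\Pi V\subset\mathcal C_e$.

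Let $h$ be the orthogonal projection of $\ell=\langle\cdot,e\rangle$ onto $V$. Since $\Pi\ell=\ell$ and $\Pi$ is nonexpansive, $\|\Pi h-\ell\|\le\|h-\ell\|$. Since $\Pi h\in V$, it follows that $h=\Pi h\in\mathcal C_e$. The same argument for $-\ell$ gives $-h\in\mathcal C_e$.

Write $h=s(\cdot,A)$ and $-h=s(\cdot,B)$ with $A,B\subset e^\perp$. Lemma B.1 gives $A\oplus B=\{0\}$, so $A=\{y\}$ for some $y\perp e$. Then $\|h\|^2=\int h\ell\,d\lambda=\langle y,e\rangle=0$. Therefore
$$\int\langle p,e\rangle\,s(p,A)\,\lambda(dp)=0\quad\text{for all unit }e\text{ and all compact convex }A\subset e^\perp. \tag{5}$$
This is a homogeneous analogue of the condition in Eaton's (1986) characterization of spherical distributions.

**(Step 3) The case $d=2$.** Taking $A$ to be a centered segment in (5) gives
$$\int\sin(\vartheta-\alpha)|\cos(\vartheta-\alpha)|\,\lambda(d\vartheta)=0\quad\text{for all }\alpha.$$
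For odd $j$,
$$\int_{-\pi}^{\pi}\sin\vartheta\,|\cos\vartheta|\sin(j\vartheta)\,d\vartheta=\frac{4\sin(j\pi/2)}{4-j^2}\ne0.$$
All odd Fourier coefficients of $\lambda$ therefore vanish, so $\lambda$ is even.

**(Step 4) The case $d\ge3$.** Write $p_1+ip_2=\rho\exp(i\vartheta)$, and put $h_j=\rho\cos(j\vartheta)$ for integers $j\ge0$. The function $f(\vartheta)=\cos(j\vartheta)+j^2$ satisfies $f''+f\ge0$. Hence $h_j+j^2\rho$ and $j^2\rho$ are support functions of subsets of $e_3^\perp$. By (5), $\lambda$ annihilates $p_3h_j$ and all its rotations.

The polynomial $Y_j=p_3\operatorname{Re}(p_1+ip_2)^j$ is a spherical harmonic of degree $j+1$, and
$$\int p_3h_jY_j\,dp=\int p_3^2\rho^{j+1}\cos^2(j\vartheta)\,dp>0.$$
Thus $p_3h_j$ has a nonzero harmonic component of degree $j+1$. This component is an integral of rotations of $p_3h_j$ against a multiple of a character of $SO(d)$. So $\lambda$ annihilates it and its rotations. By irreducibility, these span all harmonics of degree $j+1$.

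It follows that $\lambda$ annihilates every spherical harmonic of positive degree. It is therefore a multiple of the uniform measure. ∎

### A.4. The mid–spread metrics

Let $(Jf)(p)=f(-p)$ and $\epsilon=(\theta-1)/(\theta+1)$, so that $0<|\epsilon|<1$. Up to a constant factor, the squared metric is given by the quadratic form of $I+\epsilon J$.

Let $u(p)=\max\{\|p\|,-2\langle p,e\rangle\}$. This support function is linear on a cap around $-e$. Take a smooth $\zeta\ge0$ supported in this cap, and put $\xi=(\Delta+d-1)\zeta$, where $\Delta$ is the spherical Laplacian. The operator $\Delta+d-1$ is self-adjoint and gives the Euclidean Laplacian of the homogeneous extension. Hence $\int\xi f\,dp\ge0$ for every support function $f$, and $\int\xi u\,dp=0$. We can arrange $\epsilon\xi(-e)<0$ by giving $\zeta$ either a sharp peak or a nondegenerate zero at $-e$.

Put $r=\xi-\epsilon J\xi$ and $g=u-\delta r$ with $\delta>0$. Smooth functions are differences of support functions, so $g$ arises from (2). Since
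$$(I+\epsilon J)(u-g)=\delta(1-\epsilon^2)\xi,$$
$u$ satisfies the optimality conditions for the projection of $g$ in the mid–spread metric.

By Euler's identity, $\langle e,\nabla r(e)\rangle=r(e)>0$. Also $\langle e,\nabla u(p)\rangle\le\langle e,p\rangle$ on the sphere, wherever the gradient exists. Considering a small neighborhood of $e$ and its complement separately, we get $\sup_p\langle e,\nabla g(p)\rangle<1=u(e)$ for small $\delta$. The Fréchet mean is thus not contained in $D_w$. ∎

### A.5. Proof of Corollary 3.1

Let $\hat w_i$ be the sample weights, so that $n^{-1}\sum_i\hat w_iy_i$ is the least squares prediction at $x$. Consider the set of these sums for which all $y_i$ maximize a common $\langle p,\cdot\rangle$ over their respective $F_i$, with $p\in\mathbb S^{d-1}$. This set is compact, so its convex hull contains the sample version of $D_w$. Apply Proposition 2.1(i) and Carathéodory's theorem. ∎

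### A.6. Proof of Proposition 3.1

Work in $L^2$ of the Gaussian measure. A convergent sequence of convex functions has a subsequence that converges almost everywhere, and hence locally uniformly (Rockafellar, 1970, Theorem 10.8). The convex functions thus form a closed cone, and $u$ exists uniquely.

Fix a unit vector $e$. After subtracting $s(e,C)\langle\cdot,e\rangle$ from $h$ and $u$, we may assume that $h$ is nonincreasing along $e$. It suffices to show the same for $u$.

Approximate $u$ in $L^2$ by maxima of finitely many affine minorants. Mollify these, and add small multiples of $\sqrt{1+\|x\|^2}$ and $\langle x,e\rangle$. We obtain smooth $u_n\to u$ with bounded first and second derivatives and positive definite Hessians. Since $u_n$ is Lipschitz, the two limiting slopes of $t\mapsto u_n(v+te)$ do not depend on $v\in e^\perp$. We choose them to be nonzero.

If these sections are decreasing, put $u_n^*=u_n$. Otherwise they are all of type I or all of type II. In that case define $u_n^*$ by (4), where now $c(v)$ is the level of the section under the standard normal density, for every $v\in e^\perp$.

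For the normal density, $\eta$ is the derivative of the hazard rate, which is increasing by Sampford (1953). Lemma B.3 shows that $c$ is convex. So $u_n^*$ is convex and nonincreasing along $e$. Lemma B.2 gives $\|u_n^*-h\|\le\|u_n-h\|$, and the projection inequality yields
$$\|u_n^*-u\|^2\le\|u_n^*-h\|^2-\|u-h\|^2\le\|u_n-h\|^2-\|u-h\|^2\to0.$$
Hence $u$ is nonincreasing along $e$. ∎

## Appendix B. Auxiliary results

**Lemma B.1.** *For $\lambda$ as in Section 2.4, there is $c_\lambda>0$ such that $\|s(\cdot,A)\|_{L^2(\lambda)}\ge c_\lambda\|A\|$ for all $A\in K_{kc}(\mathbb R^d)$. The support functions of the compact convex subsets of any linear subspace of $\mathbb R^d$ form a closed convex cone in $L^2(\lambda)$.*

*Proof.* For $y\in A$, we have $|s(\cdot,A)|\ge\langle\cdot,y\rangle^+$. The norm of the right side is continuous and positively homogeneous in $y$, and is positive for $y\ne0$. This gives the bound. Closedness follows from the bound and Blaschke's selection theorem. ∎

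In what follows, $\varphi$ is a positive continuous function on $\mathbb R$ with $\int(1+t^2)\varphi\,dt<\infty$. Put
$$G_1(t)=\int_t^\infty\varphi,\qquad G_2(t)=\int_t^\infty G_1,\qquad \eta=\frac{\varphi G_2}{G_1^2}.$$
The mean residual life is $G_2/G_1$, and its derivative is $\eta-1$.

Let $\psi$ be a Lipschitz $C^2$ function with $\psi''>0$. Say that $\psi$ is of *type I* if $\psi'$ takes both signs, and of *type II* if $\psi'>0$. The next lemma is the usual pooling formula of isotonic regression (Barlow et al., 1972), specialized to convex functions.

**Lemma B.2.** *If $\psi$ is of type I, there is a unique $a\in\mathbb R$ with $\int_a^\infty\psi'G_1=0$, and it satisfies $\psi'(a)<0$. In this case put $\kappa=\psi(a)$ and*
$$\psi^*(t)=\psi(\min\{t,a\})=\max\Big\{\inf_{r\le t}\psi(r),\,\kappa\Big\}.$$
*If $\psi$ is of type II, put $a=-\infty$ and $\psi^*\equiv\kappa=\int\psi\varphi/\int\varphi$. In both cases,*
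$$\int_a^\infty(\psi-\kappa)\varphi=0, \tag{6}$$
*and $\int(\psi^*-\gamma)^2\varphi\le\int(\psi-\gamma)^2\varphi$ for every nonincreasing $\gamma\in L^2(\varphi)$.*

We call $a$ the *threshold* and $\kappa$ the *level* of $\psi$.

*Proof.* For type I, let $t_0$ minimize $\psi$. The function $a\mapsto\int_a^\infty\psi'G_1$ is positive on $[t_0,\infty)$, strictly increasing on $(-\infty,t_0]$, and tends to $-\infty$ as $a\to-\infty$. So it has a unique zero, which lies below $t_0$. By Fubini's theorem, it equals $\int_a^\infty\{\psi-\psi(a)\}\varphi$, which gives (6).

For both types, $\psi-\kappa$ changes sign exactly once on $(a,\infty)$, from negative to positive, at a point $b$. By (6),
$$\int(\psi-\psi^*)(\psi^*-\gamma)\varphi=\int_a^\infty(\psi-\kappa)\{\gamma(b)-\gamma\}\varphi\ge0.$$
Expanding $(\psi-\gamma)^2$ completes the proof. ∎

**Lemma B.3.** *Suppose that $\eta$ is nondecreasing. Let $U(r,t)$ be smooth and convex on $(-\delta,\delta)\times\mathbb R$, with bounded first and second derivatives. Suppose that the sections $U(r,\cdot)$ are all of type I or all of type II, with thresholds $a(r)$ and levels $\kappa(r)$. Then $\kappa$ is convex, and*
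$$\kappa'(r)G_1(a(r))=\int_{a(r)}^\infty U_r(r,t)\varphi(t)\,dt. \tag{7}$$

*Proof.* For type II, $\kappa$ is an average of convex functions, and (7) follows by differentiating under the integral.

Consider type I. The function $(r,a)\mapsto\int_a^\infty U_tG_1$ is $C^1$. At the threshold, its derivative in $a$ is $-U_t(r,a)G_1(a)>0$. By the implicit function theorem, $a(r)$ and $\kappa(r)=U(r,a(r))$ are $C^1$.

Differentiating (6) gives (7), because the integrand of (6) vanishes at $t=a$. By (7), $\kappa$ is $C^2$. Put
$$z=\kappa'-U_r(r,a)=U_t(r,a)\,a'.$$
All integrals below are over $(a,\infty)$. Differentiating (7) and using $U_t(r,a)<0$, we get
$$\kappa''G_1(a)=\int U_{rr}\varphi+\varphi(a)a'z=\int U_{rr}\varphi-\frac{\varphi(a)z^2}{|U_t(r,a)|}.$$
Integration by parts in (7) and in $\int U_tG_1=0$ gives, respectively,
$$zG_1(a)=\int U_{rt}G_1,\qquad |U_t(r,a)|\,G_2(a)=\int U_{tt}G_2.$$
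Therefore
$$\kappa''G_1(a)=\int U_{rr}\varphi-\eta(a)\frac{\big(\int U_{rt}G_1\big)^2}{\int U_{tt}G_2}. \tag{8}$$

Convexity of $U$ gives $U_{rt}^2\le U_{rr}U_{tt}$. Monotonicity of $\eta$ gives $\eta(a)G_1^2\le\varphi G_2$ on $(a,\infty)$. By the Cauchy–Schwarz inequality,
$$\eta(a)\Big(\int U_{rt}G_1\Big)^2\le\Big(\int\sqrt{U_{rr}\varphi}\,\sqrt{U_{tt}G_2}\Big)^2\le\int U_{rr}\varphi\int U_{tt}G_2.$$
Hence (8) is nonnegative. ∎

**Lemma B.4.** *Let $\varphi(t)=(1+t^2)^{-(d+2)/2}$ with $d\ge2$.*

*(i) $\eta$ is nondecreasing.*

*(ii) If $\psi$ is of type I or II with threshold $a$, then $\int_a^\infty t\psi'(t)\varphi(t)\,dt\ge0$.*

Part (i) is the Student counterpart of Sampford's (1953) inequality for the normal distribution.

*Proof.* Put $N(t)=\int_t^\infty r\varphi(r)\,dr=(1+t^2)\varphi(t)/d$ and $q=N/G_1>0$. Since $N=tG_1+G_2$, we have $q'=\eta$ and
$$(1+t^2)q'=d\,q(q-t).$$

(i) Differentiating twice gives
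$$(1+t^2)\eta''+\{(d+4)t-2dq\}\eta'=2d\,\eta(\eta-\eta_*),\qquad \eta_*=\frac{d+1}{d}. \tag{9}$$
As $t\to-\infty$, $G_1$ has a positive limit and $G_2=O(|t|)$, so $\eta\to0$. As $t\to\infty$,
$$\varphi\sim t^{-d-2},\qquad G_1\sim\frac{t^{-d-1}}{d+1},\qquad G_2\sim\frac{t^{-d}}{d(d+1)},$$
so $\eta\to\eta_*$.

If $\eta$ exceeded $\eta_*$ somewhere, it would attain a maximum above $\eta_*$. There (9) gives $\eta''>0$, which is impossible. Hence $\eta\le\eta_*$.

Suppose that $\eta(t_1)>\eta(t_2)$ for some $t_1<t_2$. Then $\eta$ attains its minimum over $[t_1,\infty)$ at an interior point, with value in $(0,\eta_*)$. There (9) gives $\eta''<0$, which is again impossible.

(ii) For type II, the integral is $\int_0^\infty t\{\psi'(t)-\psi'(-t)\}\varphi\,dt\ge0$. For type I, integration by parts gives
$$\int_a^\infty t\psi'\varphi=\psi'(a)N(a)+\int_a^\infty\psi''N,\qquad 0=\psi'(a)G_2(a)+\int_a^\infty\psi''G_2.$$
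Eliminating $\psi'(a)$, we obtain
$$\int_a^\infty t\psi'\varphi=\int_a^\infty\psi''G_2\Big\{\frac N{G_2}-\frac{N(a)}{G_2(a)}\Big\}.$$
It remains to show that $N/G_2=q/(q-t)$ is nondecreasing, that is, $q\ge tq'$. This is clear for $t\le0$. For $t>0$, the ratio $q(t)/t$ is the mean of the density proportional to $z\mapsto\varphi(tz)$ on $(1,\infty)$. If $0<t_1<t_2$, the likelihood ratio $\varphi(t_2z)/\varphi(t_1z)$ is decreasing in $z$. Thus $q(t)/t$ is nonincreasing, which gives $q\ge tq'$. ∎
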